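# Testing pairwise independence in high dimension via distance covariance: the exact price of higher order dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of pairwise distance covariances of Yao, Zhang and Shao (2018) measures departure from pairwise independence, but it is calibrated under mutual independence. We ask how much power must be given up to keep the level under pairwise independence alone. We answer this exactly when $n\to\infty$ and $p/n\to\infty$, under averaged variance and non-degeneracy conditions on the margins. The original test can reject a true pairwise null with probability arbitrarily close to $1-1/e$. After a screening step, the worst-case probability of exceeding $t$ tends to $\sup_{m\ge0}e^{-2m}\{1-\Phi(t-m)\}$. Hence the screened test may keep the normal critical value if and only if its level $\alpha$ is at least $\alpha_0\approx0.058$. At smaller levels the correct value is about $1.572+\frac12\log(\alpha_0/\alpha)$. Over a class of alternatives defined by moment conditions, we find the limiting maximin power among all valid tests. The proposed test attains this power whenever it is at least $\alpha_0$.

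## 1 Introduction

A statistic built from pairs of variables can only give evidence about pairs. When it is significant, one would like to conclude that some two variables are dependent. Let $W_1,\dots,W_n$ be independent copies of $W=(W^{(1)},\dots,W^{(p)})$. That conclusion requires control of the level under

$$H_0':\ W^{(1)},\dots,W^{(p)}\text{ are pairwise independent},$$

which is much larger than the hypothesis $H_0$ of mutual independence.

Tests of ${\cal L}_2$ type are usually calibrated under $H_0$. Schott (2005) summed squared Pearson correlations, and Leung and Drton (2018) used rank correlations. Bücher and Pakzad (2024) added terms for higher order dependence. Cai and Ma (2013) proved rate optimality of a quadratic test for Gaussian data. Hansen, Ploberger and Tong (2026) obtained the exact power envelope against a dense Gaussian mixture when $p/n$ has a finite positive limit. The null hypothesis in these optimality results has independent components.

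Other work does treat pairwise hypotheses. Böttcher (2020) gives distance based tests in fixed dimension. Bastian, Dette and Heiny (2024) and Olivares, Olma and Wilhelm (2025) bootstrap maxima of pairwise statistics in high dimension. The latter test one variable against many, and report that distance covariance tests designed for a joint null can over-reject. Alon et al. (2007) and O'Donnell and Zhao (2018) study the order of the sample size needed to test $k$-wise uniformity in total variation. To our knowledge, no exact worst-case size or power has been found under $H_0'$ in high dimension.

We study the statistic of Yao, Zhang and Shao (2018), hereafter YZS:

$$\hat D_n=\frac{\sqrt{\binom n2}}{\hat S}\sum_{l<l'}dCov_n^2(W^{(l)},W^{(l')}),\qquad \hat S^2=\sum_{l<l'}dCov_n^2(W^{(l)})\,dCov_n^2(W^{(l')}).$$

YZS point out that it targets $H_0'$, and they find a nearly nominal rejection rate in a pairwise independent example. Their limit theorems, however, need either $H_0$ or conditions on the joint law that $H_0'$ does not imply. This raises the question of whether $\hat D_n$ can be made valid under all of $H_0'$, and at what cost.

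Our results assume $p/n\to\infty$ and the marginal conditions in Assumption A below.

1. No fixed critical value makes $\hat D_n$ a valid test of $H_0'$ at a conventional level.
2. After screening, its exact limiting worst-case tail is normal up to $t_0\approx1.572$ and exponential beyond it. The null laws are not restricted beyond their bivariate margins.
3. We find the limiting maximin power, among all tests valid under $H_0'$, over a class of regular alternatives. For $\alpha\ge\alpha_0$ it equals the power of the original test. For $\alpha<\alpha_0$ a loss is unavoidable, and we compute it.

The loss comes from rare observations. A pairwise independent law can agree with a dependent one except on an event of probability $2m/n$. The sample misses this event with probability about $e^{-2m}$. We show that the statistic is then shifted upwards by at most $m$, and that this shift can be attained. The idea of repairing a law by a small admixture is known from the study of $k$-wise independence (Alon, Goldreich and Mansour, 2003; O'Donnell and Zhao, 2018).

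Section 2 fixes notation. Section 3 presents the test and the main results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Preliminary: Distance Covariance

Let $a_l(x)=E|x-W^{(l)}|$ and

$$U_l(x,y)=|x-y|-a_l(x)-a_l(y)+Ea_l(W^{(l)}).$$

Then $dCov^2(W^{(l)},W^{(l')})=E\,U_l(W_1^{(l)},W_2^{(l)})U_{l'}(W_1^{(l')},W_2^{(l')})$ (Székely and Rizzo, 2009). Write $v_l=dCov^2(W^{(l)})$, $V=\sum_lv_l$ and $s_l=\operatorname{var}(W^{(l)})$.

**Assumption A.** $n\to\infty$ and $p/n\to\infty$. For fixed constants $0<c_0\le1\le C_0$, we have $V\ge c_0p$ and $\sum_ls_l^2\le C_0p$.

The two inequalities are uniform versions of Assumptions B1 and B2 of YZS. Let $\mathcal M_n$ be the set of laws on $\mathbb R^p$ that satisfy them, and let $\mathcal P_n$ be the subset that satisfies $H_0'$. Assumption A is in force throughout.

Define

$$g(w,w')=V^{-1/2}\sum_lU_l(w^{(l)},w'^{(l)}),\qquad h=g^2-1,\qquad T_n=\frac1n\sum_{i<j}h_{ij},$$

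where $g_{ij}=g(W_i,W_j)$, and likewise for other kernels. The kernel $g$ is degenerate under every law. The signal strength is

$$\mu_n=\frac nV\sum_{l<l'}dCov^2(W^{(l)},W^{(l')})=\frac n2\,Eh_{12}.$$

It is nonnegative, and it vanishes exactly under $H_0'$.

All $n\times n$ arrays have zero diagonal. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A bar denotes an average over distinct sample indices, as in $\overline{g_{12}g_{13}}$.

The $\mathcal U$-centered version of a symmetric array (Székely and Rizzo, 2014) is, for $i\ne j$,

$$\tilde g_{ij}=g_{ij}-r_i-r_j,\qquad r_i=\frac{\sum_{j}g_{ij}}{n-2}-\frac{\sum_{j,k}g_{jk}}{2(n-1)(n-2)}.$$

This operation is an orthogonal projection. It produces zero row sums and removes arrays of the form $f_i+f_j$.

Let $\tilde A(l)$ be the $\mathcal U$-centered version of $(|W_i^{(l)}-W_j^{(l)}|)$. Then

$$dCov_n^2(W^{(l)},W^{(l')})=\frac1{n(n-3)}\sum_{i\ne j}\tilde A_{ij}(l)\tilde A_{ij}(l').$$

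Put $\hat v_l=dCov_n^2(W^{(l)})$ and $\hat V=\sum_l\hat v_l$. The observable counterparts of $g$ and $h$ are

$$\hat g_{ij}=\hat V^{-1/2}\sum_l\tilde A_{ij}(l)=(V/\hat V)^{1/2}\tilde g_{ij},\qquad \hat h_{ij}=\hat g_{ij}^2-1\quad(i\ne j).$$

**Lemma 2.1.** Consider any sequence of laws in $\mathcal M_n$, and let $\sigma^2=Eg_{12}^2$.

(i) We have $\hat V/V=1+O_P(n^{-1/2})$ and $2\hat S^2/V^2\to_P1$. Also $\sum_ir_i^2=O_P(\sigma^2)$ and $\|\hat g-g\|_F=O_P(\sigma\sqrt n)$.

(ii) If $\sigma^2\to1$, $Eg_{12}^2g_{13}^2=O(1)$ and $n^2\operatorname{var}(\hat V/V)\to0$, then $\hat D_n=\{1+o_P(1)\}\{T_n+o_P(1)\}$.

(iii) The conditions in (ii) hold for laws in $\mathcal P_n$. For these laws, $Q(w)=Eg(w,W)^2$ satisfies $EQ(W)=1$ and $\operatorname{var}Q(W)=O(1/p)$.

## 3 The Test

We first show that changing the critical value is not enough.

**Proposition 3.1.** For every $\lambda\in(0,1)$ there is a sequence of pairwise independent sign vectors, satisfying Assumption A, along which $P(\hat D_n>t)\to1-e^{-\lambda}$ for every fixed $t$.

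Let $\zeta_n=\min(n,p/n)$ and $\epsilon_n=1/\log\zeta_n$. The *screening event* $\mathcal E_n$ is the event that the following four inequalities hold:

$$\text{(E1)}\ \max_{i\ne j}\hat g_{ij}^2\le n^{1/3},\qquad \text{(E2)}\ \min_i\frac1{n-1}\sum_{j\ne i}\hat g_{ij}^2\ge1-\epsilon_n,$$

$$\text{(E3)}\ \Big|\overline{\hat h_{12}^2}-2\Big|\le\epsilon_n,\qquad \text{(E4)}\ \|\hat h\|\le n\epsilon_n.$$

They exclude outlying pairs, outlying observations, a wrong variance and a dominant eigenvalue, respectively.

Strong dependence may also fail the screen. In the spirit of the power enhancement of Fan, Liao and Yao (2015), we therefore add the rejection region

$$\mathcal R_n=\Big\{\overline{\min(\hat g_{12}^2,n^{1/3})}>1+n^{-1/4}\Big\}.$$

Let $\bar\Phi=1-\Phi$ and $\bar\Phi(z_\alpha)=\alpha$. Let $t_0\approx1.572$ be the point at which the normal hazard rate $\Phi'/\bar\Phi$ equals $2$, and put $\alpha_0=\bar\Phi(t_0)\approx0.058$. Since the hazard rate is increasing,

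$$\psi(t):=\sup_{m\ge0}e^{-2m}\bar\Phi(t-m)=\begin{cases}\bar\Phi(t),&t\le t_0,\\ \alpha_0e^{-2(t-t_0)},&t\ge t_0.\end{cases}$$

Put $m_\alpha=\max\{0,\frac12\log(\alpha_0/\alpha)\}$. The solution of $\psi(t_\alpha)=\alpha$ is $t_\alpha=z_\alpha$ for $\alpha\ge\alpha_0$, and $t_\alpha=t_0+m_\alpha$ for $\alpha<\alpha_0$.

| $\alpha$ | 0.1 | 0.05 | 0.01 | 0.001 | 0.0001 |
|---|---|---|---|---|---|
| $z_\alpha$ | 1.282 | 1.645 | 2.326 | 3.090 | 3.719 |
| $t_\alpha$ | 1.282 | 1.646 | 2.451 | 3.602 | 4.753 |

Our test $\phi_{n,\alpha}$ rejects $H_0'$ on

$$\big(\{\hat D_n>t_\alpha\}\cap\mathcal E_n\big)\cup\mathcal R_n .$$

It does not reject if $\hat S=0$.

### 3.1 Asymptotic analysis under the null of pairwise independence

**Theorem 3.1.** Under Assumption A, for every real $t$,

$$\sup_{P\in\mathcal P_n}P\big(\{\hat D_n>t\}\cap\mathcal E_n\big)\to\psi(t),\qquad \sup_{P\in\mathcal P_n}P(\mathcal R_n)\to0.$$

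In particular, the size of $\phi_{n,\alpha}$ over $\mathcal P_n$ tends to $\alpha$. The same test with critical value $z_\alpha$ is asymptotically valid if and only if $\alpha\ge\alpha_0$.

### 3.2 Asymptotic analysis under the alternatives

Some restriction on the alternatives is necessary. To see this, mix independent signs with the uniform law on $\pm(1,\dots,1)$, giving the latter weight $M(np)^{-1/2}$. Then $\mu_n\to M^2/2$, yet the sample differs from a null sample with probability tending to zero.

We call $P\in\mathcal M_n$ *regular* if it satisfies two conditions.

**(R1)** $Eg_{12}^{16}\le(Eg_{12}^2)^8\log n$.

**(R2)** Either $\mu_n\ge n^{3/4}$, or

$$|Eh_{12}^2-2|+Eh_{12}h_{23}h_{34}h_{41}+n\operatorname{var}E(h_{12}\mid W_1)+n^2\operatorname{var}(\hat V/V)\le\epsilon_n^5.$$

The second term is the trace of the fourth power of the integral operator with kernel $h$, so it is nonnegative. These conditions play the role of the local alternative conditions in Section 3.2 of YZS.

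**Theorem 3.2.** Under Assumption A, consider any sequence of regular laws.

(i) If $\mu_n<n^{3/4}$, then $P(\mathcal E_n)\to1$ and $\hat D_n=\{1+o_P(1)\}(\mu_n+Z_n)$, where $Z_n\to_dN(0,1)$.

(ii) If $\mu_n\ge n^{3/4}$, then $P(\mathcal R_n)\to1$.

Consequently, $E\phi_{n,\alpha}\ge\bar\Phi(t_\alpha-\mu_n)-o(1)$.

**Proposition 3.2.** Under Assumption A, a sequence of laws in $\mathcal M_n$ is regular for all large $n$ in each of the following cases.

(a) The components split into independent groups of bounded size and have uniformly bounded sixteenth moments. The dependence within groups is arbitrary.

(b) $W\sim N(0,R)$, where $R$ is a correlation matrix with $\|R\|=O(1)$.

### 3.3 Exact maximin optimality

Let $\mathcal A_n(\mu)$ be the set of regular laws with $\mu_n\ge\mu$. Define

$$\beta(\alpha,\mu)=\begin{cases}\bar\Phi(t_\alpha-\mu),&\mu\ge m_\alpha,\\ \alpha e^{2\mu},&\mu<m_\alpha.\end{cases}$$

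**Theorem 3.3.** Suppose Assumption A holds, and fix $\alpha\in(0,1)$ and $\mu>0$. Every sequence of possibly randomized tests $\varphi_n$ with $\limsup_n\sup_{\mathcal P_n}E\varphi_n\le\alpha$ satisfies

$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal A_n(\mu)}E_P\varphi_n\le\beta(\alpha,\mu).$$

The test $\phi_{n,\alpha}$ attains this bound for every $\mu\ge m_\alpha$. For each $\mu<m_\alpha$, a randomized version attains it.

The case $\mu<m_\alpha$ concerns only powers below $\alpha_0$. By Theorem 3.2, the original test has limiting power $\bar\Phi(z_\alpha-\mu)$ along regular laws with $\mu_n\to\mu$. To reach a given power above $\max(\alpha,\alpha_0)$, validity under $H_0'$ thus costs exactly $t_\alpha-z_\alpha$ in signal strength. This cost is zero at the 10% level, about $0.001$ at the 5% level, and about $0.5$ at the 0.1% level.

## 4 Conclusion

When $p/n\to\infty$, the sum of pairwise distance covariances can be turned into a valid test of pairwise independence. Against regular alternatives this costs no power at levels above $\alpha_0$, and it costs an explicit, unavoidable amount below $\alpha_0$.

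Three limitations remain. We do not treat bounded $p/n$. The least favorable laws have two-point margins, so a better power is not excluded if the margins are known to be of a given continuous type. Finally, the screening thresholds were chosen for the proofs, and we have not studied their finite sample behavior.

## Appendix: Technical Details

Constants $C$ do not depend on $n$ or $p$. We use two standard facts.

First, a U-statistic of fixed order has variance at most $C/n$ times the second moment of its kernel.

Second, we use Theorem 1 of Hall (1984) in the following form. Let $k$ be a symmetric degenerate kernel, which may depend on $n$. If

$$Ek_{12}^2\to2,\qquad Ek_{12}^4=o(n),\qquad Ek_{12}k_{23}k_{34}k_{41}\to0,\tag{1}$$

then $n^{-1}\sum_{i<j}k_{ij}\to_dN(0,1)$. The law of $W$ may also depend on $n$, since $W$ can be written as a function of one uniform variable.

### A.1 Proof of Lemma 2.1

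The function $U_l(x,\cdot)$ is 2-Lipschitz and has mean zero. Hence

$$q_l(x):=EU_l(x,W^{(l)})^2\le4s_l,\qquad |U_l(x,y)|\le2a_l(y).$$

By symmetry, $U_l(x,y)^2\le4a_l(x)a_l(y)$. It follows that $EU_l^4\le64s_l^2$. Also $v_l\le4s_l$ and $\sum_ls_l\le Cp$.

For any symmetric array $a$, expanding the square gives the identity behind Lemma 2.1 of YZS:

$$\frac{\|\tilde a\|_F^2}{n(n-3)}=\overline{a_{12}^2}-2\,\overline{a_{12}a_{13}}+\overline{a_{12}a_{34}}.\tag{2}$$

(i) Apply (2) to $U_l$. This gives $E\hat v_l=v_l$ and $\operatorname{var}\hat v_l\le Cs_l^2/n$. By the triangle inequality, $\hat V$ has standard deviation at most $Cp/\sqrt n$. Moreover, $2\hat S^2=\hat V^2-\sum\hat v_l^2$ and $E\sum\hat v_l^2\le Cp$.

The variables $g_{ij}$, $i<j$, are orthogonal, so $E\sum r_i^2\le C\sigma^2$. The last claim follows from these bounds and $\|\tilde g\|_F\le\|g\|_F=O_P(\sigma n)$.

(ii) Apply (2) to $g$:

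$$\frac{n-1}V\sum_{l<l'}dCov_n^2(W^{(l)},W^{(l')})=T_n+\frac{n-1}2\Big\{-2\,\overline{g_{12}g_{13}}+\overline{g_{12}g_{34}}-\Big(\frac{\hat V}V-1\Big)\Big\}.$$

By (i), it suffices to show that each term in braces is $o_P(1/n)$. For the third term this is assumed. A product of $g$'s has mean zero if some index occurs in only one factor. Therefore

$$E(\overline{g_{12}g_{34}})^2\le Cn^{-4},\qquad E(\overline{g_{12}g_{13}})^2\le Cn^{-3}+Cn^{-2}Eg_{12}g_{23}g_{34}g_{41}.$$

It remains to show that the last expectation tends to zero.

Let $F_l$ be the distribution function of $W^{(l)}$, and put $\chi_l(x)=\sqrt2\,(1\{x\le\cdot\}-F_l)\in L^2(\mathbb R)$. Then $U_l(x,y)=-\langle\chi_l(x),\chi_l(y)\rangle$. Let $\Lambda$ be the covariance operator of $(\chi_l(W^{(l)}))_{l\le p}$. Its $(l,l')$ block has squared Hilbert–Schmidt norm $dCov^2(W^{(l)},W^{(l')})$. Separating diagonal and off-diagonal blocks gives

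$$\|\Lambda\|^2\le2\max_lv_l+2V(\sigma^2-1)=o(V),$$

because $\max_lv_l\le C\sqrt p$. The expectation in question equals $V^{-2}\operatorname{tr}\Lambda^4\le\sigma^2\|\Lambda\|^2/V$, which tends to zero.

(iii) Under $H_0'$ we have $\sigma=1$ and $Q(w)=V^{-1}\sum_lq_l(w^{(l)})\le C$. So $Eg_{12}^2g_{13}^2=EQ^2\le C$. Variances of sums over $l$ add under pairwise independence. Thus $\operatorname{var}Q\le C/p$ and $n^2\operatorname{var}(\hat V/V)\le Cn/p\to0$. ∎

### A.2 Proof of Proposition 3.1

We use the classical Hadamard construction. Take $p=2^d$ and $n^2/(2p)\to\lambda$, and index the components by $l\in\mathbb F_2^d$. Put $W^{(l)}=\xi(-1)^{\langle A,l\rangle}$, where $A$ is uniform on $\mathbb F_2^d$ and $\xi$ is an independent fair sign. The components are pairwise independent.

For fair signs,

$$U_l(x,y)=-xy,\qquad v_l=s_l=1,\qquad g(w,w')=-\langle w,w'\rangle/\sqrt p.\tag{3}$$

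Hence $g_{ij}^2=p\,1\{A_i=A_j\}$. If $N$ counts the pairs with $A_i=A_j$, then $T_n=(p/n)\{N-\lambda+o(1)\}$. This tends to $+\infty$ on $\{N\ge1\}$ and to $-\infty$ on $\{N=0\}$. Finally, $P(N=0)=\prod_{j<n}(1-j/p)\to e^{-\lambda}$. Now apply Lemma 2.1. ∎

### A.3 The upper bound in Theorem 3.1

Take any sequence of laws in $\mathcal P_n$.

**The region $\mathcal R_n$.** The U-statistic $\overline{\min(g_{12}^2,n^{1/3})}$ has mean at most $1$ and variance $O(n^{-2/3})$. By Lemma 2.1(i), replacing $g$ by $\hat g$ changes its square root by $O_P(n^{-1/2})$. Hence $P(\mathcal R_n)\to0$.

For the main bound, pass to a subsequence along which $P(\{\hat D_n>t\}\cap\mathcal E_n)\to\pi_*>0$. We must show that $\pi_*\le\psi(t)$.

**Step 1: removing the estimated centering.** Let $\tau=2n^{1/3}$ and $k=\min(g^2,\tau)-1$. The statements in this step hold on $\mathcal E_n$, outside an event of probability $o(1)$.

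By (E1) and $\max_i|r_i|=O_P(1)$, we have $\max g_{ij}^2\le\tau$. So the arrays $k$ and $h$ coincide, and

$$\|\hat h-h\|_F\le Cn^{1/6}\|\hat g-g\|_F=O_P(n^{2/3}).$$

Thus (E3) and (E4) imply the event

$$\mathcal F=\Big\{\big|\overline{k_{12}^2}-2\big|\le2\epsilon_n,\ \ \|(k_{ij})\|\le2n\epsilon_n\Big\}.$$

Each row of $\tilde g$ sums to zero, so adding $r_i$ to the off-diagonal entries of row $i$ cannot reduce its norm. Hence

$$\Big(\sum_jg_{ij}^2\Big)^{1/2}\ge\Big(\sum_j\tilde g_{ij}^2\Big)^{1/2}-\Big(\sum_jr_j^2\Big)^{1/2}.$$

By (E2), it follows that $(n-1)^{-1}\sum_jk_{ij}\ge-2\epsilon_n$ for all $i$.

**Step 2: conditioning on a set of good observations.** Define

$$\Omega=\{w:\ Ek(w,W)\ge-3\epsilon_n,\ \ |Q(w)-1|\le\epsilon_n\},\qquad \eta=P(W\notin\Omega).$$

By Chebyshev's inequality, the second condition fails for some $W_i$ with probability $O\{n/(p\epsilon_n^2)\}=o(1)$. Next apply Hoeffding's inequality conditionally on $W_i$. The probability that some row average of $k$ differs from its conditional mean by more than $\epsilon_n$ is at most $2n\exp(-n^{1/3}\epsilon_n^2/C)=o(1)$.

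Thus, up to probability $o(1)$, the event $\mathcal E_n$ forces every $W_i$ to lie in $\Omega$.

Let $P^*$ denote independent sampling from $P(\cdot\mid\Omega)$, and put $T^\circ=n^{-1}\sum_{i<j}k_{ij}$. By Lemma 2.1, for every $\gamma>0$,

$$\pi_*\le(1-\eta)^n\,P^*\big(\{T^\circ>t-\gamma\}\cap\mathcal F\big)+o(1).\tag{4}$$

In particular, $n\eta$ is bounded and $\liminf P^*(\mathcal F)>0$. Pass to a further subsequence along which $n\eta\to2m\in[0,\infty)$.

**Step 3: the mean and the linear term.** For $w\in\Omega$, let $k^*(w)=E^*k(w,W)$. Since $0\le k+1\le\min(g^2,\tau)$,

$$1-3\epsilon_n-\tau\eta\ \le\ 1+k^*(w)\ \le\ \frac{Q(w)}{1-\eta}.$$

Therefore $k^*\to0$ uniformly on $\Omega$. The deficit

$$d(w)=\frac{Q(w)}{1-\eta}-1-k^*(w)$$

is nonnegative and also tends to zero uniformly on $\Omega$.

By the Cauchy–Schwarz inequality,

$$|E^*Q-1|=\frac{|E\{(Q-1)1_{\Omega^c}\}|}{1-\eta}\le C\sqrt{\eta/p}=o(1/n).$$

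Put $y_n=\frac{n-1}2E^*d\ge0$. Then

$$E^*T^\circ=\frac{n-1}2\Big(\frac{E^*Q}{1-\eta}-1-E^*d\Big)=m-y_n+o(1).$$

The same deficit controls the variance of the linear Hoeffding term:

$$n\operatorname{var}^*k^*\le Cn/p+2n\,(\sup_\Omega d)\,E^*d=o(1+y_n).$$

Let $k^\circ(w,w')=k(w,w')-k^*(w)-k^*(w')+E^*k_{12}$ and $Z_n=n^{-1}\sum_{i<j}k^\circ_{ij}$. Under $P^*$, the Hoeffding decomposition gives

$$T^\circ=m-y_n+o_P(\sqrt{1+y_n})+Z_n\le m+Z_n+o_P(1).\tag{5}$$

The inequality uses $a\sqrt{1+y}-y\le|a|+a^2/4$ for $y\ge0$.

**Step 4: the degenerate term.** We verify (1) for $k^\circ$ under $P^*$.

The statistic $\overline{k_{12}^2}$ has variance at most $C\tau^2E^*k_{12}^2/n=o(E^*k_{12}^2)$. Since $\mathcal F$ has probability bounded away from zero, Chebyshev's inequality forces $E^*k_{12}^2\to2$. Hence $E^*k_{12}^4=O(\tau^2)=o(n)$. Both statements carry over to $k^\circ$, because $k^\circ-k\to0$ uniformly.

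Suppose that, along a subsequence, the operator with kernel $k$ on $L^2(P^*)$ has an eigenvalue $\lambda$ with $|\lambda|\ge\lambda_0>0$. Let $f$ be a unit eigenfunction, and write $f_i=f(W_i)$. The eigenvalue equation gives $|f|\le\tau/\lambda_0$. So $\overline{f_1^2}$ and $\overline{f_1f_2k_{12}}$ have variances $O(\tau^2/n)=o(1)$, and their means are $1$ and $\lambda$. Taking $(f_i)$ as a test vector gives

$$\|(k_{ij})\|\ge n\{\lambda_0-o_P(1)\},$$

which contradicts $\liminf P^*(\mathcal F)>0$.

The operator norm of $k$ therefore tends to zero. The kernel $k^\circ$ is its compression to functions of mean zero, so the operator norm of $k^\circ$ also tends to zero. The trace of its fourth power is at most the squared operator norm times $E^*(k_{12}^\circ)^2$. This proves (1), so $Z_n\to_dN(0,1)$.

Combining (4) and (5), and letting $\gamma\downarrow0$, gives $\pi_*\le e^{-2m}\bar\Phi(t-m)\le\psi(t)$. ∎

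### A.4 Proof of Theorem 3.2

(i) Here $0\le Eh_{12}\le2n^{-1/4}$, and $Eg_{12}^{16}+Eh_{12}^4\le C\log n$. We check the four screens in turn.

A union bound gives

$$P(\max g_{ij}^2>n^{1/3}/2)\le Cn^{-2/3}\log n.$$

With Lemma 2.1(i), this yields (E1) with probability tending to one. It also yields $\|\hat h-h\|_F=O_P(n^{2/3})$.

Condition (E3) then follows from (R2) and $\operatorname{var}\overline{h_{12}^2}\le C\log n/n$.

Counting closed walks of length four gives

$$E\operatorname{tr}\{(h_{ij})^4\}\le n^4\epsilon_n^5+Cn^3\log n.$$

So $\|(h_{ij})\|=o_P(n\epsilon_n)$, which gives (E4).

For (E2), let $h^*(w)=Eh(w,W)$. By (R2) and $Eh^*\ge0$,

$$P\{\min_ih^*(W_i)<-\epsilon_n/4\}\le16\epsilon_n^3.$$

Given $W_i$, the entries of row $i$ are independent. By a fourth moment bound and a union bound, all row averages of $h$ and $g$ are within $O_P\{(\log n/n)^{1/4}\}$ of their conditional means. In particular, $\max_i|r_i|=o_P(\epsilon_n)$. Together with Lemma 2.1(i), these bounds give (E2).

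Now consider the Hoeffding decomposition of $T_n$. Its mean is $\mu_n+o(1)$, and its linear term has variance at most $\epsilon_n^5$. Its degenerate kernel satisfies (1), by (R2) and because compression does not increase the Schatten 4-norm. Finally, $Eg_{12}^2g_{13}^2\le Eg_{12}^4=O(1)$, so Lemma 2.1(ii) completes the proof of (i).

(ii) Here $\sigma^2\ge1+2n^{-1/4}$. Suppose first that $\sigma^2\le n^{1/6}$. By (R1),

$$E(g_{12}^2-n^{1/3})_+\le n^{-7/3}Eg_{12}^{16}\le\log n/n.$$

As in Section A.3, the statistic defining $\mathcal R_n$ equals $\sigma^2\{1+O_P(n^{-1/3})\}$. It exceeds $1+n^{-1/4}$ with probability tending to one.

Now suppose that $\sigma^2>n^{1/6}$. By the Paley–Zygmund inequality and (R1),

$$P(g_{12}^2>\sigma^2/2)\ge\tfrac14(\log n)^{-1/4}.$$

The corresponding sample proportion is within $O_P(n^{-1/2})$ of this probability. By Lemma 2.1(i), the proportion of pairs with $|\hat g_{ij}-g_{ij}|>\sigma/4$ is $O_P(1/n)$. So, with probability tending to one, the statistic is at least $n^{1/6}/(C\log n)$, which diverges.

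The power bound follows by considering subsequences. ∎

### A.5 Proof of Proposition 3.2

Call a quantity *small* if it is $O(\zeta_n^{-a})$ for some $a>0$. Small quantities are $o(\epsilon_n^5)$. Since $Eg_{12}^2\ge1$, condition (R1) follows from $Eg_{12}^{16}=O(1)$. For (R2) we may assume that $\mu_n<n^{3/4}$, so that $Eh_{12}$ is small.

(a) The vector $(g_{12},g_{23},g_{34},g_{41})$ is a sum over groups of independent centered vectors, each with $L^{16}$ norm $O(p^{-1/2})$. Hence $Eg_{12}^{16}=O(1)$, and the joint cumulants of orders three to eight are $O(p^{-1/2})$. The four coordinates are uncorrelated, with variance $1+Eh_{12}$. So their moments up to order eight differ by small amounts from those of independent standard normal variables. This handles the first two terms of (R2).

Both $E(g_{12}^2\mid W_1)$ and $\hat V$ are sums of independent terms over groups. It follows that the last two terms of (R2) are $O(n/p)$.

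Before turning to (b), we record a coupling bound. Let $Z$ have independent components and the same margins as $W$, and let $(W_i,Z_i)$ be independent copies of $(W,Z)$. All cross distance covariances are nonnegative, so

$$E\{g(W_1,W_2)-g(Z_1,Z_2)\}^2\le Eh_{12}+\frac2V\sum_l\{v_l-dCov^2(W^{(l)},Z^{(l)})\}.\tag{6}$$

Suppose that the right side is small, that $Eg_{12}^{16}=O(1)$, and that $Z$ falls under (a). Then Hölder's inequality shows that the first two terms of (R2) are small for $W$.

(b) Let $f_l$ be a function of the observations on component $l$. Expanding in Hermite polynomials gives

$$\operatorname{var}\sum_lf_l\le\|R\|\sum_l\operatorname{var}f_l,\tag{7}$$

because the Hadamard powers of $R$ have norm at most $\|R\|$. This bounds the last term of (R2) by $Cn/p$.

The function $g(w,\cdot)$ is centered and $C$-Lipschitz. Gaussian concentration therefore gives $\sup_wEg(w,W)^{16}=O(1)$.

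By (7), $E\langle z,\nabla_wg(w,W)\rangle^2\le C/p$ for every unit vector $z$. Hence $|\nabla_wEg(w,W)^2|\le Cp^{-1/2}$. The Gaussian Poincaré inequality then bounds the third term of (R2) by $Cn/p$.

Finally, write $W=R^{1/2}Z$ with $Z$ standard normal. Let $f(\rho)$ be the squared distance covariance of two standard normal variables with correlation $\rho$. The formula in Section 3.3 of YZS gives $f(0)=0$ and

$$f'(\rho)=\tfrac4\pi\{\arcsin\rho-\arcsin(\rho/2)\}.$$

So $f$ is Lipschitz and $f(\rho)\ge\rho^2/\pi$. It follows that

$$\sum_l\{1-(R^{1/2})_{ll}\}=\tfrac12\|R^{1/2}-I\|_F^2\le\tfrac12\|R-I\|_F^2\le CV\,Eh_{12}.$$

The right side of (6) is therefore small. ∎

### A.6 Least favorable laws

Fix $m>0$, and choose even integers $b$ with $n/b\to2m$. Split the components into $J$ blocks of size $b$. To lighten notation, assume that $p=Jb$. In general, we append fewer than $b$ independent fair signs to every law below, which changes none of the limits or bounds.

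**The null law.** Let $\nu$ be the uniform law on the vectors in $\{\pm1\}^b$ with sum zero, and let $\nu'$ be the uniform law on $\pm(1,\dots,1)$. Put

$$P_\circ=(1-1/b)\,\nu^{\otimes J}+(1/b)\,\nu'^{\otimes J}.$$

Two components in the same block have correlation

$$(1-1/b)\cdot\frac{-1}{b-1}+\frac1b=0.$$

Components in different blocks are also uncorrelated. Uncorrelated fair signs are independent, so $P_\circ\in\mathcal P_n$. For every test $\varphi_n$,

$$E_{P_\circ}\varphi_n\ge(1-1/b)^nE_{\nu^{\otimes J}}\varphi_n,\qquad(1-1/b)^n\to e^{-2m}.\tag{8}$$

**The alternatives.** Fix $\lambda\ge0$ and an integer $K>2\lambda$. Put

$$\rho^4=\frac{2\lambda K}{np},\qquad\theta=p\rho^2.$$

Let $\omega=(e_l,c_l)_{l\le p}$ have independent entries, each uniform on $\{\pm1\}\times\{1,\dots,K\}$. Given $\omega$, generate one observation $X$ in three stages.

1. Draw $\xi$ uniformly from $\{\pm1\}^K$.
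2. Draw independent signs $Y^{(l)}$ with means $u_l(\xi)=\rho\,e_l\,\xi_{c_l}$.
3. In each block, let $s$ be the sum of the signs, and flip a uniformly chosen set of $|s|/2$ majority signs. Call the result $X$.

Let $P_\omega$ be the law of $X$. Its margins are fair by symmetry, so (3) applies and $P_\omega\in\mathcal M_n$. Stage 3 does not involve $\omega$, and it maps the uniform law to $\nu^{\otimes J}$. Thus $P_\omega=\nu^{\otimes J}$ when $\lambda=0$.

Let $\Pi$ be the projection onto vectors with zero sum in each block, and let $n_a=\#\{l:c_l=a\}$. Call $\omega$ *typical* if

$$\max_a|n_a-p/K|\le p^{2/3},\qquad\max_\xi|(I-\Pi)u(\xi)|^2\le\theta/\sqrt b.$$

For each $\xi$, we have $E_\omega|(I-\Pi)u(\xi)|^2=\theta/b$. By the Markov and Chebyshev inequalities, $\omega$ is typical with probability tending to one.

**Lemma A.1.** Along every sequence of typical $\omega$, the law $P_\omega$ is regular for all large $n$, and $\mu_n\to m+\lambda$.

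*Proof.* We use two bounds for $X\sim\nu$:

$$\|\langle z,X\rangle\|_{L^q}\le C_q|z|,\qquad\|X^T\Delta X\|_{L^2}\le C\|\Delta\|_F.\tag{9}$$

Here $\Delta$ is symmetric with zero diagonal. For the first bound, generate $X$ from a uniform perfect matching, assigning opposite signs at random within each pair, and apply Khintchine's inequality. For the second, expand the square and apply Cauchy–Schwarz. The products of two and of four distinct components have means $-1/(b-1)$ and $3/\{(b-1)(b-3)\}$, respectively.

*Conditional structure.* Given $\xi$, the blocks $X_B$ are independent. The density of $Y_B$ with respect to the uniform law is $\ell_B=\prod_{l\in B}(1+u_lY^{(l)})$. It satisfies

$$\|\ell_B-1\|_{L^2}^2=\delta^2:=(1+\rho^2)^b-1\le Cb\rho^2=O(\sqrt{n/p}).$$

By Jensen's inequality, the conditional density $f_B$ of $X_B$ with respect to $\nu$ satisfies $\|f_B-1\|_{L^2(\nu)}\le\delta$. By Cauchy–Schwarz, the first bound in (9) therefore also holds for $X_B$ given $\xi$.

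Let $\kappa(\xi)=E(X\mid\xi)$. Then $|\kappa_B|\le C\delta$, so $|\kappa|^2\le C\theta$. Summing over blocks with the Marcinkiewicz–Zygmund inequality gives

$$\|\langle z,X-\kappa(\xi)\rangle\|_{L^q}\le C_q|z|.\tag{10}$$

For an independent copy $X'$, with conditional mean $\kappa'=\kappa(\xi')$, write

$$\langle X,X'\rangle=\langle X,X'-\kappa'\rangle+\langle X-\kappa,\kappa'\rangle+\langle\kappa,\kappa'\rangle.$$

Since $\theta=O(\sqrt{p/n})$, the bound (10) shows that every moment of $g_{12}$ is bounded. This proves (R1).

*The signal.* Let $\Sigma=EXX^T$, so that $\mu_n=n\|\Sigma-I\|_F^2/(2p)$. A diagonal block of $\Sigma$ equals $\Sigma^\nu+\Delta_B$, where $\Sigma^\nu$ is the covariance matrix of $\nu$ and $\Delta_B$ has zero diagonal. By (9),

$$\|\Delta_B\|_F^2=E_\xi E_\nu\{X^T\Delta_BX\,(f_B-1)\}\le C\delta\|\Delta_B\|_F.$$

So $\|\Delta_B\|_F\le C\delta$. Since $\|\Sigma^\nu-I\|_F^2=b/(b-1)$, the diagonal blocks contribute $\{1+o(1)\}\,nJ/(2p)\to m$ to $\mu_n$.

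The off-diagonal blocks of $\Sigma$ are those of $E\kappa\kappa^T$. Let $E_0$ denote expectation when $Y$ is uniform. Then

$$\kappa_B-u_B=E_0\{(X_B-Y_B)(\ell_B-1)\}.$$

The matrix $E_0(X_B-Y_B)(X_B-Y_B)^T$ is permutation invariant, and its trace is $2E_0|s|\le2\sqrt b$. Its eigenvalue on zero-sum vectors is therefore at most $Cb^{-1/2}$. By Cauchy–Schwarz,

$$|\Pi(\kappa-u)|\le Cb^{-1/4}\sqrt\theta.$$

As $\Pi\kappa=\kappa$ and $\omega$ is typical, the same bound holds for $|\kappa-u|$. Consequently,

$$\|E\kappa\kappa^T\|_F^2=\|Euu^T\|_F^2+o(\theta^2)=\rho^4\sum_an_a^2+o(\theta^2)=\frac pn\{2\lambda+o(1)\}.$$

The diagonal blocks of $E\kappa\kappa^T$ account for at most $CJ\delta^4=o(p/n)$ of this. Hence $\mu_n\to m+\lambda$.

*Condition (R2).* Couple $Y$ with independent fair signs $Z$ so that each component differs with probability $\rho/2$. Stage 3 flips an expected proportion of at most $(b^{-1/2}+\rho)/2$ of the components. The right side of (6) is thus small, and so are the first two terms of (R2).

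For the third term, note that $E(h_{12}\mid X_1=X)=X^T\Sigma X/p-1$. Since $X_B^T\Sigma^\nu X_B$ is constant,

$$X^T\Sigma X=\text{const}+\sum_BX_B^T\Delta_BX_B+E_{\xi'}\Big\{\langle X,\kappa'\rangle^2-\sum_B\langle X_B,\kappa'_B\rangle^2\Big\}.$$

Diagonalizing $\Delta_B$ and using the $L^4$ bound for linear forms gives

$$\|X_B^T\Delta_BX_B\|_{L^2}\le C\sqrt b\,\|\Delta_B\|_F\le C\sqrt b\,\delta.$$

By (10), the last term has $L^2$ norm at most $C(\theta+\theta^2)=O(p/n)$. So the third term of (R2) is $O(\delta^2+1/n)$, which is small.

For the fourth term, (2) and (3) give

$$\hat v_l=1-2\,\overline{X_1^{(l)}X_2^{(l)}}+\overline{X_1^{(l)}X_2^{(l)}X_3^{(l)}X_4^{(l)}}.$$

Hence $\operatorname{var}\hat V\le Cn^{-2}\|\Sigma\|_F^2=O(p/n^2)$, and the fourth term is $O(1/p)$. ∎

The next lemma applies the standard truncated second moment method to a prior of spiked type; compare Cai and Ma (2013).

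**Lemma A.2.** Let $\lambda>0$, and suppose that $\limsup E_{\nu^{\otimes J}}\varphi_n\le a$, where $0<a<1$. Then

$$\limsup_nE_\omega E_{P_\omega}\varphi_n\le\bar\Phi(z_a-\lambda)+(M_K-e^{\lambda^2})^{1/2},$$

where $M_K=e^{-\lambda K}(1-2\lambda/K)^{-K^2/2}$. Moreover, $M_K\to e^{\lambda^2}$ as $K\to\infty$.

*Proof.* Let $\Xi$ be the $n\times K$ matrix of latent signs in the sample. The event $\mathcal G=\{\|\Xi\|^2\le n(1+n^{-1/4})\}$ has probability tending to one. Define

$$L=E_{\omega,\Xi}\Big\{1_{\mathcal G}\prod_{i,l}\big(1+\rho\,e_l\,\Xi_{i,c_l}Y_i^{(l)}\big)\Big\}.$$

Let $\Xi'$ be an independent copy of $\Xi$, and put $N=\Xi^T\Xi'$ and $\vartheta=\operatorname{artanh}\rho^2$. Integrating first over $Y$, and then over two copies of $\omega$, gives

$$E_0L^2\le(1-\rho^4)^{np/2}\,E\,1_{\mathcal G}\Big\{K^{-2}\sum_{j,j'\le K}\cosh(\vartheta N_{jj'})\Big\}^p.$$

We have $|N_{jj'}|\le n$ and $n\vartheta\to0$. So the right side is at most

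$$e^{-\lambda K}\,E\,1_{\mathcal G}\exp(\gamma_n\|N\|_F^2/n),\qquad\text{with }\gamma_n\to\lambda/K.$$

Let $\xi'$ be a column of $\Xi'$, and let $z\sim N(0,I_K)$. On $\mathcal G$,

$$E_{\xi'}e^{\gamma_n|\Xi^T\xi'|^2/n}=E_zE_{\xi'}e^{\sqrt{2\gamma_n/n}\,\langle\Xi z,\xi'\rangle}\le E_ze^{\gamma_n|\Xi z|^2/n}\le\{1-2\gamma_n(1+n^{-1/4})\}^{-K/2}.$$

The $K$ columns of $\Xi'$ are independent. Hence $\limsup E_0L^2\le M_K$.

Put $L'=E_0(L\mid X_1,\dots,X_n)$. Then $\limsup E_0L'^2\le M_K$. Also $E_\omega E_{P_\omega}\varphi=E_0L'\varphi+o(1)$ for uniformly bounded functions $\varphi$ of $X_1,\dots,X_n$.

By Lemma A.1 and Theorem 3.2, the statistic $\hat D_n-m$ converges in law to $N(0,1)$ under $E_0$, and to $N(\lambda,1)$ under the mixture. Let $Z\sim N(0,1)$ and $\ell(x)=e^{\lambda x-\lambda^2/2}$. For a bounded continuous function $f$, expanding the square gives

$$\limsup E_0\{L'-f(\hat D_n-m)\}^2\le M_K-e^{\lambda^2}+E\{f(Z)-\ell(Z)\}^2.$$

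For every $c>0$, the inequality $f\varphi_n\le c\varphi_n+(f-c)_+$ gives

$$\limsup E_0f(\hat D_n-m)\varphi_n\le ca+E\{f(Z)-c\}_+.$$

Now let $f\to\ell$ in Gaussian $L^2$, and take $c=\ell(z_a)$. The last bound becomes $\bar\Phi(z_a-\lambda)$, and Cauchy–Schwarz gives the claim. The limit of $M_K$ follows by expanding its logarithm. ∎

### A.7 Completion of the proofs of Theorems 3.1 and 3.3

Apply Lemma A.1 with $\lambda=0$, together with Theorem 3.2 and (8). For every $m>0$,

$$\liminf_n\sup_{P\in\mathcal P_n}P\big(\{\hat D_n>t\}\cap\mathcal E_n\big)\ge e^{-2m}\bar\Phi(t-m).$$

The supremum of the right side over $m>0$ is $\psi(t)$. With Section A.3, this proves Theorem 3.1.

For Theorem 3.3, let $\varphi_n$ have asymptotic level $\alpha$ over $\mathcal P_n$. Take $0<m<\mu$ such that $a=\alpha e^{2m}<1$, and take $\lambda>\mu-m$. By (8), the hypothesis of Lemma A.2 holds. By Lemma A.1, all typical $P_\omega$ belong to $\mathcal A_n(\mu)$ for large $n$. Letting $K\to\infty$ and then $\lambda\downarrow\mu-m$ gives

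$$\limsup_n\inf_{\mathcal A_n(\mu)}E\varphi_n\le\bar\Phi\big(z_{\alpha e^{2m}}-\mu+m\big).$$

As $m\to\min(m_\alpha,\mu)$, the right side tends to $\beta(\alpha,\mu)$.

If $\mu\ge m_\alpha$, Theorems 3.1 and 3.2 show that $\phi_{n,\alpha}$ attains this bound.

If $\mu<m_\alpha$, use the following test. Reject on $\mathcal R_n$. Otherwise, reject with probability $\alpha e^{2\mu}/\alpha_0<1$ on $\{\hat D_n>t_0+\mu\}\cap\mathcal E_n$. By Theorem 3.1, its limiting size is

$$\frac{\alpha e^{2\mu}}{\alpha_0}\,\psi(t_0+\mu)=\alpha.$$

By Theorem 3.2, its minimal power over $\mathcal A_n(\mu)$ is asymptotically at least

$$\frac{\alpha e^{2\mu}}{\alpha_0}\,\bar\Phi(t_0)=\alpha e^{2\mu}.\qquad\blacksquare$$

## References

Alon, N., Andoni, A., Kaufman, T., Matulef, K., Rubinfeld, R. and Xie, N. (2007). Testing $k$-wise and almost $k$-wise independence. *Proc. 39th ACM Symposium on Theory of Computing*.

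Alon, N., Goldreich, O. and Mansour, Y. (2003). Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.* 88, 107–110.

Bastian, P., Dette, H. and Heiny, J. (2024). Testing for practically significant dependencies in high dimensions via bootstrapping maxima of U-statistics. *Ann. Statist.* 52. arXiv:2210.17439.

Böttcher, B. (2020). Dependence and dependence structures: estimation and visualization using the unifying concept of distance multivariance. *Open Statistics* 1. arXiv:1712.06532.

Bücher, A. and Pakzad, C. (2024). Testing for independence in high dimensions based on empirical copulas. *Ann. Statist.* 52. arXiv:2204.01803.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19, 2359–2388.

Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83, 1497–1541.

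Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

Leung, D. and Drton, M. (2018). Testing independence in high dimensions with sums of rank correlations. *Ann. Statist.* 46, 280–307.

O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. *APPROX/RANDOM*. arXiv:1806.03569.

Olivares, M., Olma, T. and Wilhelm, D. (2025). A bootstrap test of pairwise independence in high dimensions. arXiv:2503.21715, revised December 2026.

Schott, J. R. (2005). Testing for complete independence in high dimensions. *Biometrika* 92, 951–956.

Székely, G. J. and Rizzo, M. L. (2009). Brownian distance covariance. *Ann. Appl. Stat.* 3, 1236–1265.

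Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42, 2382–2412.

Yao, S., Zhang, X. and Shao, X. (2018). Testing mutual independence in high dimension via distance covariance. *J. R. Stat. Soc. Ser. B* 80, 455–480. arXiv:1609.09380.
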